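# The Generalization Error of Mean-Field Variational Inference in Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In singular models such as neural networks, one coefficient $\lambda$ governs both the Bayes free energy, $\lambda\log n$, and the Bayes generalization error, $\lambda/n$. Under variational inference the two coefficients differ, and their relationship has been posed as an open problem. We determine it for mean-field inference, with arbitrary or Gaussian factors, in realizable analytic models on a compact box. The expected generalization error is $\lambda_G/n+o(1/n)$, where $\lambda_G$ is the Dirichlet energy of the constant-order term of the variational free energy. The difference between $\lambda_G$ and the free energy coefficient $\lambda_F$ is half the asymptotic optimism of WAIC. The ratio $\lambda_G/\lambda_F$ can be arbitrarily large or small, even when $\lambda_F=\lambda$. With two parameters and $N$ modes, one can have $\lambda_F=1$ and $\lambda_G=1+\frac12+\dots+\frac1N$. For linear networks of constant width, we compute $\lambda_G$ at every depth and rank. From depth three on, the cost of redundant units is exponentially small.

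## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from a density $p_0$. Let $\{p(\cdot\mid w):w\in\Theta\}$, with $\Theta\subset\mathbb R^d$, be a model containing $p_0$, and let $\varphi$ be a prior. Write
$$h(x,w)=\log\frac{p(x\mid w)}{p_0(x)},\qquad K(w)=-\mathbb E\,h(X,w).$$
Variational inference selects a distribution $q_n$ from a family $\mathcal Q$ by minimizing the free energy
$$F_n(q)=-\sum_{i=1}^n\mathbb E_q\,h(X_i,w)+\mathrm{KL}(q\,\|\,\varphi).\tag{VI}$$
It then predicts with $\hat p_n=\mathbb E_{q_n}p(\cdot\mid w)$. The *generalization error* is $G_n=\mathrm{KL}(p_0\,\|\,\hat p_n)$. The most common families consist of product measures [4], often with Gaussian factors [5].

When $q_n$ is the exact posterior, Watanabe's theory describes both quantities without assuming identifiability [23]. The minimal free energy $F_n^*$ grows like $\lambda\log n$, and $\mathbb EG_n=\lambda/n+o(1/n)$. Here $\lambda\le d/2$ is the real log canonical threshold of $K$. The coefficients agree because $\mathbb EG_n=\mathbb EF^*_{n+1}-\mathbb EF^*_n$.

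This identity fails for a restricted family. One then expects two coefficients,
$$\mathbb EF_n^*=\lambda_F\log n+o(\log n),\qquad \mathbb EG_n=\lambda_G/n+o(1/n).$$
Wei and Lau [25] call a setting *favorable* if $\lambda_G<\lambda_F$, since the training objective then controls the test error. They pose the relationship between the two coefficients as an open problem.

Most earlier work concerns $\lambda_F$. It has been computed or bounded for Gaussian mixtures [22], hidden Markov models [13] and nonnegative matrix factorization [11]. Bhattacharya, Pati and Plummer [3] treat models in normal crossing form, and a recent preprint studies weak limits for mixtures [26].

Much less is known about $\lambda_G$. Regular models are covered by variational Bernstein–von Mises theory [21]. General oracle inequalities [1] give rates of order $(\log n)/n$ in parametric models. Nakajima and Watanabe [15, 16] computed $\lambda_G$ for linear networks with one hidden layer from a closed-form optimizer, and found both favorable and unfavorable cases. To our knowledge, neither the existence of $\lambda_G$ nor the rate $1/n$ was known for general singular models.

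In this work, we prove that $\lambda_G$ exists for mean-field inference in analytic models and identify the limit law of $nG_n$ (Theorem 2.4). The proof needs no formula for the optimizer. It yields an exact relation between the two coefficients (Corollary 2.5). We then evaluate $\lambda_G$ in two classes of models. Models with separated nondegenerate optima are never favorable, and their ratio $\lambda_G/\lambda_F$ is unbounded (Theorem 3.1 and Corollary 3.2). Constant-width linear networks with a uniform prior are always favorable, and their ratio can be exponentially small (Theorem 4.1 and Corollary 4.2).

**Organization.** Section 2 gives the general results. Section 3 treats separated optima, and Section 4 treats deep linear networks. Section 5 lists the remaining questions. The longer proofs are in the Appendices.

### 1.1 Notations

We write $\mathbb E_q$ for an average over $w\sim q$, and $\mathbb E$ for an average over data or Gaussian noise. The entropy is $\mathrm{Ent}(q)=-\int q\log q$, with value $-\infty$ if $q$ has no density. The centered functions in $L^2(p_0)$ form the Hilbert space $L_0^2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product and $s_1(A)\ge s_2(A)\ge\cdots$ are the singular values. A measure is *$\varepsilon$-optimal* if its objective is within $\varepsilon$ of the infimum. Constants $c,C>0$ may change from line to line and never depend on $n$, $t$ or $q$.

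## 2 The Two Coefficients

We work on a standard Borel sample space under the following assumption.

**Assumption 2.1.** The set $\Theta=I_1\times\dots\times I_d$ is a compact box with nonempty interior, and $\varphi$ is continuous and positive on $\Theta$. Each $p(\cdot\mid w)$ has the same support as $p_0$. The function $K$ vanishes somewhere, but not identically. Each $h(x,\cdot)$ extends holomorphically to a fixed neighborhood $\Omega\subset\mathbb C^d$ of $\Theta$, on which $|h(x,\cdot)|\le B(x)$. Here $B\ge1$ and $\mathbb Ee^{aB(X)}<\infty$ for all $a>0$.

This covers Gaussian regression and softmax classification by networks of any architecture, provided that the inputs are bounded and the activations are analytic.

Throughout, $\mathcal Q$ is one of two families:

- $\mathcal Q_{\rm MF}$, the set of all product measures on $\Theta$;
- $\mathcal Q_{\rm G}$, the set of diagonal Gaussians conditioned on $\Theta$.

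We allow any measurable choice of an $\varepsilon_n$-optimal $q_n\in\mathcal Q$, where $1\ge\varepsilon_n\to0$. The training error, the functional variance and the normalized WAIC [24] are
$$T_n=\frac1n\sum_{i=1}^n\log\frac{p_0(X_i)}{\hat p_n(X_i)},\qquad V_n=\sum_{i=1}^n\mathrm{Var}_{q_n}h(X_i,w),\qquad \mathrm{WAIC}_n=T_n+\frac{V_n}n.$$

We first identify the term that must be subtracted from the free energy. It is given by the exponent of the Newton polyhedron [20].

**Definition 2.2.** For $w\in\Theta$, let
$$\nu(w)=\inf\Big\{\sum_ia_i:\ a\in[0,\infty)^d,\ a\cdot\alpha\ge1\text{ whenever }\partial^\alpha K(w)\ne0\Big\},$$
with $\inf\emptyset=\infty$. Set $\lambda_F=\inf_{w\in\Theta}\nu(w)$.

The next lemma limits the entropy of a product measure with small loss. Its proof exchanges coordinates between independent samples. Divided differences are used in a similar way for sublevel set estimates in [6]; see also [17].

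**Lemma 2.3.** *The infimum defining $\lambda_F$ is attained. Every $q\in\mathcal Q_{\rm MF}$ with a density satisfies*
$$\mathrm{Ent}(q)\le\lambda_F\log\mathbb E_qK+C.$$

*Proof.* By Dickson's lemma, $\{\alpha:\partial^\alpha K(w)\neq0\}$ has a finite set $A(w)$ of minimal elements, and these determine $\nu(w)$. The corresponding derivatives stay nonzero near $w$. Thus $\nu\ge\nu(w)$ near $w$, and compactness gives the first claim.

Cut $\Theta$ into a finite grid of cells with sides at most one. If the grid is fine enough, each cell has a point $w\in\Theta$ such that $|\partial^\alpha K|\ge c$ on the cell for all $\alpha\in A(w)$. Conditioning on a cell preserves product measures. By the chain rule for entropy and Jensen's inequality, it suffices to treat $q$ supported in one cell. We may assume that its entropy is finite.

Fix $\alpha\in A(w)$. For each $i$, draw $Y_{i,0},\dots,Y_{i,\alpha_i}$ independently from $q_i$. The mean value formula for divided differences gives
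$$\Bigg|\sum_{j_1,\dots,j_d}\frac{K(Y_{1,j_1},\dots,Y_{d,j_d})}{\prod_i\prod_{l\ne j_i}(Y_{i,j_i}-Y_{i,l})}\Bigg|\ge\frac c{\alpha!}.$$
Let $v_{i,k}$ be the expected absolute Vandermonde determinant of $k$ independent draws from $q_i$, with $v_{i,0}=v_{i,1}=1$. Multiply the display by the $d$ absolute Vandermonde determinants and take expectations. Each argument of $K$ has law $q$ and is independent of the unused draws. Hence
$$\prod_iv_{i,\alpha_i+1}\le C\,\mathbb E_qK\prod_iv_{i,\alpha_i}.$$

Fix $k\ge1$ points of $\mathbb R$. Let $\delta(y)$ be the distance from $y$ to the nearest one, and put $s=\mathbb E_{q_i}\delta$. Gibbs' inequality gives
$$\mathrm{Ent}(q_i)\le1+\log\int e^{-\delta/s}\le\log(2eks).$$
Since $\mathbb E_{q_i}\delta^k\ge s^k$, we get $v_{i,k+1}\ge v_{i,k}\,(e^{\mathrm{Ent}(q_i)}/2ek)^k$. Therefore
$$\sum_i\alpha_i\,\mathrm{Ent}(q_i)\le\log\mathbb E_qK+C.$$

As $\nu(w)\ge\lambda_F$, linear programming duality provides $y_\alpha\ge0$ with $\sum_\alpha y_\alpha=\lambda_F$ and $\sum_\alpha y_\alpha\alpha_i\le1$ for every $i$. Sum the last display with these weights and use $\mathrm{Ent}(q_i)\le0$. ∎

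Let $\Gamma$ be the isonormal Gaussian process on $L^2_0$. For $f\in L^2_0$, define
$$\xi(w)=\Gamma\big(h(\cdot,w)+K(w)\big),\qquad \zeta_f(w)=\mathbb E[f(X)h(X,w)].$$
We use the analytic version of $\xi$ constructed in Appendix A. Shifting $\Gamma$ by $f$ replaces $\xi$ by $\xi+\zeta_f$. The constant-order term of the free energy is described by
$$\Psi(\zeta)=\lim_{t\to\infty}\Big(2\lambda_F\log t-\inf_{q\in\mathcal Q}\big\{\mathbb E_q[t^2K-t\zeta]+\mathrm{KL}(q\,\|\,\varphi)\big\}\Big).\tag{1}$$
Our main result (see Appendix A for its proof) says that this limit exists and that its gradient is the rescaled prediction error.

**Theorem 2.4.** *Let Assumption 2.1 hold, and let $\mathcal Q$ be $\mathcal Q_{\rm MF}$ or $\mathcal Q_{\rm G}$.*

1. *Almost surely, the limit (1) exists at $s\xi+\zeta_f$ for all $s\in\mathbb R$ and $f\in L^2_0$. Moreover, there are random $M\in L^2_0$ and $D\in\mathbb R$ such that, almost surely,*
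$$\frac{d}{ds}\Big|_{s=0}\Psi(\xi+s\zeta_f)=\langle M,f\rangle\ \text{ for all }f,\qquad \frac{d}{ds}\Big|_{s=1}\Psi(s\xi)=D.$$
2. *The following limits hold jointly in distribution, and the expectations converge:*
$$F_n^*-\lambda_F\log n\to-\Psi(\xi),\qquad nG_n\to\tfrac12\|M\|_2^2,$$
$$n(G_n-T_n)\to D,\qquad V_n\to2\lambda_F+D-\|M\|_2^2.$$

*In particular, $\mathbb EG_n=\lambda_G/n+o(1/n)$ with $\lambda_G=\frac12\mathbb E\|M\|_2^2<\infty$.*

Combining the last three limits gives the relationship between the coefficients.

**Corollary 2.5.** *In the setting of Theorem 2.4,*
$$n\,(G_n+\mathrm{WAIC}_n)\to2\lambda_F\quad\text{in probability},\tag{2}$$
*and*
$$\lambda_G-\lambda_F=\tfrac12\Big(\mathbb ED-\lim_n\mathbb EV_n\Big)=\tfrac12\lim_n n\,\mathbb E[G_n-\mathrm{WAIC}_n].\tag{3}$$
*Thus a setting is favorable exactly when WAIC, computed from $q_n$, overestimates the expected test error at order $1/n$.*

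**Remark 2.6.** For the exact posterior, Watanabe [24] proved both that $n(G_n+\mathrm{WAIC}_n)\to2\lambda$ and that WAIC is unbiased at order $1/n$. The first statement survives the mean-field approximation, with $\lambda_F$ in place of $\lambda$. The second survives only when $\lambda_G=\lambda_F$. In (3), $\mathbb ED$ measures how strongly the prediction responds to the data, while $V_n$ is the variance that $q_n$ reports. The same distinction underlies linear response corrections [9].

## 3 Overfitting by Mode Selection

Suppose that $K$ has finitely many zeros $w^1,\dots,w^N$. Assume that they lie in the interior of $\Theta$ and that their Fisher information matrices $\mathcal I_j$ are positive definite. Let $\Pi_j$ be the projection of $L_0^2$ onto the span of the $d$ scores at $w^j$. Define
$$\chi_j=\|\Pi_j\Gamma\|_2^2,\qquad \beta_j=\log\varphi(w^j)+\frac12\sum_{i=1}^d\log\frac{2\pi}{(\mathcal I_j)_{ii}}.$$
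Each $\chi_j$ is chi-squared with $d$ degrees of freedom.

The exact posterior averages over the modes and has coefficient $d/2$. Sheng, Wu and González-Sanz [18] showed that a mean-field optimizer keeps only one of several modes that are separated in two coordinates. Here the data decide which mode is kept, and the next theorem gives the price of that decision (see Appendix B for the proof).

**Theorem 3.1.** *Suppose, in addition to Assumption 2.1 and the conditions above, that any two of the $w^j$ differ in at least two coordinates. Then, for both families, $\lambda_F=\lambda=d/2$ and*
$$\lambda_G=\tfrac12\,\mathbb E\chi_{j^*}\ \ge\ \frac d2,\qquad\text{where }j^*\in\arg\max_j\,(\chi_j/2+\beta_j).$$

The excess over $d/2$ is an analogue of the search degrees of freedom in subset selection [19]. It cannot be bounded in terms of the dimension.

**Corollary 3.2.** *For every $N$, there is a Gaussian regression model, polynomial in two parameters, with*
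$$\lambda_F=\lambda=1,\qquad\lambda_G=1+\tfrac12+\dots+\tfrac1N.$$

*Proof.* Let the input be uniform on $\{1,\dots,N\}\times\{1,2\}$, and let the output be independent standard Gaussian noise. Take the uniform prior on $[0,N+1]^2$, put $w^j=(j,j)$, and use the regression function
$$f_w(j,i)=\sqrt{2N}\,(w_i-j)\prod_{k\ne j}\frac{|w-w^k|^2}{|w^j-w^k|^2}.$$
The zeros of $K$ are exactly the $w^j$. The $2N$ scores at these points are orthonormal. Hence the $\beta_j$ are equal, and the $\chi_j/2$ are independent standard exponentials. Their maximum has mean $\sum_{k\le N}1/k$. ∎

## 4 Deep Linear Networks

Consider the model $y=W_L\cdots W_1x+\epsilon$, with $L\ge2$, $W_l\in\mathbb R^{H\times H}$ and $\epsilon\sim\mathcal N(0,I_H)$. The input is bounded and satisfies $\mathbb Exx^\top=I_H$. The true matrix $A_0$ has rank $r$. The prior is uniform on $[-R,R]^{LH^2}$, where $R>s_1(A_0)^{1/L}$.

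For $s\ge0$, define the convex function
$$\psi(s)=\max_{0\le p<1}\ \tfrac12\big\{s^2p^{L-1}+H(L-1)\log(1-p)\big\}.\tag{4}$$
Outside a countable set, $\psi'(s)=sp^{L-1}$, where $p$ is the maximizer. The following two results are proved in Appendix C.

**Theorem 4.1.** *Let $Z_\perp$ be an $(H-r)\times(H-r)$ matrix of independent standard Gaussians. For both families,*
$$\lambda_F=\frac{H^2+(L-1)rH}2,\qquad \lambda_G=\frac{r(2H-r)}2+\frac12\,\mathbb E\sum_{i=1}^{H-r}\psi'\big(s_i(Z_\perp)\big)^2.$$
*In particular, $\lambda_G<\lambda_F$.*

The first term of $\lambda_G$ is half the dimension of the manifold of rank-$r$ matrices. The second is the cost of the redundant units. For $L=2$ we have $\psi'(s)=(s-H/s)_+$, which is the shrinkage rule of [15]. For larger $L$, the threshold moves beyond the edge $2\sqrt H$ of the noise spectrum.

**Corollary 4.2.** *There are absolute constants $c,C>0$ such that, for all $L\ge3$ and all $H$ and $r$,*
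$$0\le\lambda_G-\frac{r(2H-r)}2\le Ce^{-cLH}.$$

**Remark 4.3.**

(i) For $H=1$ and $r=0$, we have $\lambda_F=\lambda=\frac12$ and $\lambda_G\le Ce^{-cL}$. Together with Corollary 3.2, this rules out any universal finite upper bound or positive lower bound on $\lambda_G$ in terms of $(\lambda_F,\lambda)$.

(ii) When $r<H$, the Bayes coefficient exceeds $r(2H-r)/2$ by at least $\frac12$ [2, 14]. So for $L\ge3$ and $LH$ large, mean-field inference has a smaller asymptotic error than the exact posterior. This comparison is at a fixed truth and is not uniform over nearby truths.

## 5 Discussion

We determined the generalization error of mean-field inference in analytic singular models, together with its relation to the free energy. Several settings fall outside our assumptions.

**Other factorizations:** We factorize over scalar parameters. Block factorizations, and factorizations over latent variables, need a different proof that the limit (1) exists.

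**Weaker assumptions:** We do not treat ReLU activations, misspecified models or unbounded parameter sets.

**Nonlinear networks:** Theorem 2.4 and Corollary 2.5 apply to tanh networks, but we have not evaluated $\Psi$ for them. It would be useful to know the sign of (3) as a function of the architecture.

## A Proof of Results in Section 2

We use two classical facts.

**Fact 1.** *Let $\mathcal F$ be a family of bounded holomorphic functions on an open set $O$, and let $S\subset O$ be compact. There are $F_1,\dots,F_m\in\mathcal F$ and a constant $C$ such that every $F$ in the uniform closure of $\operatorname{span}\mathcal F$ satisfies*
$$|F|\le C\,\sup_O|F|\,\sum_j|F_j|\quad\text{on }S.$$

Indeed, the ring of germs at a point is Noetherian, so finitely many members of $\mathcal F$ generate the ideal of $\mathcal F$ there. The bounded division theorem [10, Section II.D] writes each $F\in\operatorname{span}\mathcal F$ as $\sum_jA_jF_j$ on a fixed neighborhood of the point, with $|A_j|\le C\sup_O|F|$. Cover $S$ by finitely many such neighborhoods and pass to uniform limits.

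**Fact 2** [8]. *The structure $\mathbb R_{\rm an,exp}$ is o-minimal. Hence every bounded definable function on $[1,\infty)$ has a limit at infinity.*

The definable functions include semialgebraic functions, $\log$, and functions analytic near a compact box, restricted to that box. They are closed under composition and under infima over finitely many real parameters.

### A.1 The empirical process

**Lemma A.1.** *There are measurable $c_k$ with $|c_k|\le B$, holomorphic $e_k$ on a common neighborhood of $\Theta$, and summable $\rho_k\ge0$ such that, for almost every $x$ and all $w\in\Theta$,*
$$h(x,w)=\sum_kc_k(x)e_k(w),\qquad|e_k(w)|\le\rho_k\sqrt{K(w)}.$$

*Proof.* Shrink $\Omega$ to a bounded convex set, and choose open sets $\Theta\subset\Omega''\Subset\Omega'\Subset\Omega$. Let $\mathcal A$ be the real Hilbert space of square-integrable holomorphic functions on $\Omega$ that are real on $\Theta$. Let $\mathcal F$ consist of the functions $\mathbb E[f(X)h(X,\cdot)]$ with $f$ bounded, and let $\mathcal A_0$ be its closure in $\mathcal A$.

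If $e\perp\mathcal A_0$, then $\langle h(X,\cdot),e\rangle_{\mathcal A}=0$ almost surely. By separability, $h(X,\cdot)\in\mathcal A_0$ almost surely.

On $\Theta$ we have
$$K=\mathbb E[e^h-1-h]\ge\tfrac12\mathbb E[h^2e^{-B}].\tag{5}$$
By Cauchy–Schwarz, each member of $\mathcal F$ is bounded by a multiple of $\sqrt K$. Fact 1 on $\Omega''$ now gives $|F|\le C\|F\|_{L^2(\Omega')}\sqrt K$ on $\Theta$ for all $F\in\mathcal A_0$.

The restriction map $\mathcal A_0\to L^2(\Omega')$ is injective. It is also trace class: Taylor approximation on finitely many polydiscs shows that its $k$th singular value is at most $Ce^{-ck^{1/d}}$. Take its right singular vectors as the $e_k$, put $c_k(x)=\langle h(x,\cdot),e_k\rangle_{\mathcal A}$, and rescale by a constant. The claim holds with $\rho_k=C\|e_k\|_{L^2(\Omega')}$. ∎

In particular, the lemma and the equality in (5) give
$$|h(x,w)|\le CB(x)\sqrt{K(w)},\qquad|\mathbb Eh^2-2K|\le CK^{3/2}.\tag{6}$$

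Let $\|\zeta\|$ be the least constant with $|\zeta|\le\|\zeta\|\sqrt K$ on $\Theta$. Let $\mathcal E$ be the closed span of the $e_k$ in this norm; it is a separable Banach space. With $\bar c_k=c_k-\mathbb Ec_k$, set
$$\xi_n=\frac1{\sqrt n}\sum_i\big(h(X_i,\cdot)+K\big)=\sum_k\Big(\frac1{\sqrt n}\sum_i\bar c_k(X_i)\Big)e_k,\qquad \xi=\sum_k\Gamma(\bar c_k)e_k.$$
The series for $\xi$ converges almost surely in $\mathcal E$ and in $L^2(\Omega')$, so $\xi$ is analytic.

The tails of both series beyond index $m$ have expected norm at most $C\sum_{k>m}\rho_k$. The finite-dimensional central limit theorem therefore gives $\xi_n\to\xi$ in distribution in $\mathcal E$. By the inequalities of Minkowski and Rosenthal, every moment of $\|\xi_n\|$ is bounded in $n$. Also $\zeta_f\in\mathcal E$ and $\|\zeta_f\|\le C\|f\|_2$.

### A.2 The deterministic problem

For $t\ge1$ and $\|\zeta\|<\infty$, define
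$$U(q)=t^2\mathbb E_qK,\qquad J_t(q;\zeta)=U(q)-t\,\mathbb E_q\zeta+\mathrm{KL}(q\,\|\,\varphi)-2\lambda_F\log t.$$
The function $\Psi_t(\zeta)=-\inf_{q\in\mathcal Q}J_t(q;\zeta)$ is convex. Note that $F_n(q)=J_{\sqrt n}(q;\xi_n)+\lambda_F\log n$ exactly.

**Lemma A.2.** *For every product measure $q$,*
$$J_t(q;\zeta)\ge\tfrac12U(q)-\|\zeta\|^2-C,\qquad\text{and}\qquad\inf_{\mathcal Q}J_t(\cdot\,;\zeta)\le C(1+\|\zeta\|).\tag{7}$$
*Hence $|\Psi_t(\zeta)|$, and $U(q)$ for every $1$-optimal $q$, are at most $C(1+\|\zeta\|^2)$. The functions $\Psi_t$ are Lipschitz on bounded sets, uniformly in $t$.*

*Proof.* Lemma 2.3 gives $J_t\ge U-\|\zeta\|\sqrt U-\lambda_F\log U-C$, which implies the first bound.

For the second, let $w^*$ and $a$ attain $\lambda_F$, and put $S=\{i:a_i>0\}$. Suppose that $\alpha$ is supported on $S$ and $a\cdot\alpha<1$. Then all derivatives of $\partial^\alpha K$ in the remaining coordinates vanish at $w^*$. By analyticity, $\partial^\alpha K$ vanishes on the slice $w_S=w_S^*$.

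Taylor's formula in $w_S$, to a sufficiently high order, thus bounds $K$ on $\Theta$ by a finite sum of terms $C|(w-w^*)^\alpha|$ with $a\cdot\alpha\ge1$. Take the Gaussian with mean $w^*$ and standard deviations $t^{-2a_i}$, conditioned on $\Theta$. It has $U\le C$ and $\mathrm{KL}\le2\lambda_F\log t+C$.

The Lipschitz claim follows from $|J_t(q;\zeta)-J_t(q;\zeta')|\le\|\zeta-\zeta'\|\sqrt{U(q)}$. ∎

Fix a coordinate $i$. An *averaged slice* of a function $F$ is a function $s\mapsto\int F(s,y)\,\mu(dy)$ on $I_i$, where $\mu$ is any probability measure on the other coordinates. We call $u\ge0$ *polynomial-like* if $u=|P|e^g$ on $I_i$, where $P$ is a polynomial of degree at most $C$ and $g$ is $C$-Lipschitz.

**Lemma A.3.** *Fix $\zeta\in\operatorname{span}\{e_k\}$. Let $k$ and $b$ be the averaged slices of $K$ and $\zeta$ with respect to the same $\mu$. Then $k$ and*
$$u=t^2k-tb+\|\zeta\|^2+1$$
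*are polynomial-like, uniformly in $\mu$ and $t$. Moreover, $u\ge1+t^2k/2$.*

*Proof.* The last claim follows from $|b|\le\|\zeta\|\sqrt k$.

Let $F$ be $K$ or $\zeta$, and let $\Delta$ be a small convex complex neighborhood of $I_i$. The map $s\mapsto F(s,\cdot)$ is bounded and holomorphic on $\Delta$. Its values lie in the Banach space of bounded holomorphic functions on a neighborhood of the box of remaining coordinates. By Hahn–Banach and the identity theorem, they lie in the closed span of $\{F(s,\cdot):s\in I_i\}$.

Fact 1 gives finitely many $s_j\in I_i$ such that $|F(s,y)|\le C\sum_j|F(s_j,y)|$ for all $s\in\Delta$ and all $y$ in that box. Integrating over $y$ yields
$$\sup_\Delta|k|\le C\sup_{I_i}k,\qquad\sup_\Delta|b|\le C\sup_{I_i}\sqrt k,\qquad\text{and so}\qquad\sup_\Delta|u|\le C\sup_{I_i}u.$$

Let $v$ be $k$ or $u$. If $v\equiv0$ there is nothing to prove, so normalize $\sup_{I_i}v=1$. Take convex open sets $I_i\subset\Delta_1\Subset\Delta_2\Subset\Delta$. By the theorems of Montel and Hurwitz, $v$ has at most $C$ zeros in $\overline{\Delta_1}$. Let $P$ be the monic polynomial with these zeros.

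By the maximum principle, $|v/P|\le C$ on $\Delta_2$. This quotient has no zero in $\Delta_1$, and its modulus is at least $c$ at some point of $I_i$. Harnack's inequality now bounds the gradient of $g=\log|v/P|$ on $I_i$. ∎

For $q\in\mathcal Q_{\rm G}$ and $R\ge1$, let $q^R$ be $q$ conditioned on the box $\prod_i\{q_i\ge e^{-R}\max q_i\}$.

**Lemma A.4.** *Every $q\in\mathcal Q_{\rm G}$ satisfies $\mathbb E_qK^2\le C(\mathbb E_qK)^2$. For fixed $\zeta$, there are $\delta_R\to0$, independent of $q$ and $t$, such that*
$$|J_t(q^R;\zeta)-J_t(q;\zeta)|\le\delta_R\,(1+U(q)).$$

*Proof.* Let $s_0$ be the mode of $q_i$ and put $\tau(s)=\log(q_i(s_0)/q_i(s))$. Let $\ell$ be the length of $\{\tau\le1\}$. Convexity gives $\tau(s)\ge|s-s_0|/\ell-1$, and hence $c/\ell\le q_i(s_0)\le C/\ell$.

By Lemma A.3 and the equivalence of norms on polynomials of bounded degree, every averaged slice $k$ of $K$ satisfies
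$$k(s)\le C\big(1+|s-s_0|/\ell\big)^C\int k\,dq_i.$$
Thus $\|k\|_{L^2(q_i)}\le C\|k\|_{L^1(q_i)}$. Applying this to one coordinate after another proves the first claim.

The same estimates give
$$\int_{\tau>R}k\,dq_i\le Ce^{-R/4}\int k\,dq_i,\qquad\int_{\tau>R}(1+\tau)\,dq_i\le Ce^{-R/4},\qquad\int\tau\,dq_i\le C.$$
So, as $R\to\infty$, conditioning changes $\mathbb E_qK$ by a factor $1+o(1)$ and changes $\mathbb E_q\log\varphi$ by $o(1)$. It changes the entropy by $o(1)$, because $\mathrm{Ent}(q_i)=\int\tau\,dq_i-\log q_i(s_0)$. By Cauchy–Schwarz, it changes $t\mathbb E_q\zeta$ by $o(1)\|\zeta\|\sqrt{U(q)}$. All these bounds are uniform in $q$ and $t$. ∎

**Lemma A.5.** *The limit $\Psi(\zeta)=\lim_t\Psi_t(\zeta)$ exists for every $\zeta\in\mathcal E$. It is convex and locally Lipschitz, and $\Psi_t(\zeta_t)\to\Psi(\zeta)$ whenever $\zeta_t\to\zeta$.*

*Proof.* By the uniform Lipschitz bound, it suffices to prove existence for $\zeta\in\operatorname{span}\{e_k\}$. By uniform approximation, we may also assume that $\log\varphi$ is a polynomial. We show that $t\mapsto\Psi_t(\zeta)$ is a uniform limit of bounded definable functions. Fact 2 then finishes the proof.

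*Arbitrary factors.* Fix $\varepsilon\le1/(2d+1)$ and an $\varepsilon$-optimal $q$. Replace $q_1$ by the optimal factor given the others. This factor is $q_1'\propto e^{-u+l}$, where $u$ is as in Lemma A.3 and $l$ is an averaged slice of $\log\varphi$. The function $l$ is $C$-Lipschitz. Lemma A.2 gives $\int u\,dq_1'\le C$. Choose $R$, independent of $t$ and $q$, such that $q_1'(u\le R)\ge e^{-\varepsilon}$.

Write $u=|P|e^g$. For a small $\delta>0$, cut $I_1$ into a bounded number of intervals on which $|P|$ is monotone and both $g$ and $l$ oscillate by at most $\delta$. On each interval, $u\ge1$ is within a factor $e^\delta$ of a monotone function. Cut again where that function crosses the levels $e^{j\delta}$, up to the first level above $Re^\delta$.

If $\delta$ is small in terms of $\varepsilon$ and $R$, each resulting interval is of one of two types:

- $u>R$ throughout the interval; or
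- $u-l$ oscillates by at most $\varepsilon$ on the interval.

The number of intervals is at most some $N$ independent of $t$ and $q$.

Condition $q_1'$ on the intervals of the second type, and spread the mass of each one uniformly. The resulting step density $q_1''$ satisfies $q_1''\le e^{2\varepsilon}q_1'$. Replacing $q_1'$ by $q_1''$ raises the objective by exactly $\mathrm{KL}(q_1''\,\|\,q_1')\le2\varepsilon$.

Repeat this for the other coordinates. Every intermediate measure is $1$-optimal, so the same constants apply. We obtain a $(2d+1)\varepsilon$-optimal product of step densities with at most $N$ pieces each.

Such products are parametrized by finitely many knots and masses. The average of an analytic function over a box is analytic in the endpoints of the box. The entropy of a step density is $\sum_jp_j\log(\ell_j/p_j)$, where $p_j$ are the masses and $\ell_j$ the lengths. Hence the infimum of $J_t$ over these products is a definable function of $t$.

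*Gaussian factors.* By Lemma A.4 and (7), $\inf_qJ_t(q^R;\zeta)\to-\Psi_t(\zeta)$ as $R\to\infty$, uniformly in $t$. Fix $R$. Each factor of $q^R$ is an affine image of a density proportional to $e^{av^2+bv}$ on $[0,1]$. The exponent oscillates by at most $R$, so $(a,b)$ stays in a compact set.

The pair $(a,b)$ and the endpoints of the support are semialgebraic in the Gaussian parameters. Apart from the logarithms of the side lengths, all integrals in $J_t(q^R;\zeta)$ are analytic in these quantities. The infimum is therefore definable. ∎

We also need to exclude a small mass far from the zeros of $K$. Suppose that each $I_i$ is split into two measurable parts, so that $\Theta$ is split into $2^d$ product sets $E$. Each $q(\cdot\mid E)$ is a product measure, and
$$J_t(q;\zeta)=\sum_Eq(E)\,J_t\big(q(\cdot\mid E);\zeta\big)+\sum_Eq(E)\log q(E).\tag{8}$$

**Lemma A.6.** *Let $t\to\infty$ with $\|\zeta_t\|$ bounded. If $q_t$ is $o(1)$-optimal for $J_t(\cdot\,;\zeta_t)$, then $t^2\mathbb E_{q_t}K^{3/2}\to0$.*

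*Proof.* For $\mathcal Q_{\rm G}$, Lemmas A.2 and A.4 give $\mathbb E_{q_t}K^{3/2}\le Ct^{-3}$.

For $\mathcal Q_{\rm MF}$, write $q=q_t$ and cut each $I_i$ into $N$ equal intervals. Let $A_i$ be the union of those with $q_i$-mass at least $N^{-2}$, and put $A=\prod_iA_i$. Then $q(A^c)\le d/N$. Each grid cell in $A$ has mass at least $N^{-2d}$, so it contains a point where $K\le CN^{2d}/t^2$. Hence $\sup_AK\le C/N+o(1)$.

Apply (8) to the parts $A_i$ and $I_i\setminus A_i$. For $E=A$, bound the objective below by $\inf J_t$. For every other $E$, (7) bounds it below by $\inf J_t+\frac12U(q(\cdot\mid E))-C$. Near-optimality of $q$ gives
$$\tfrac12t^2\,\mathbb E_q[K\mathbf 1_{A^c}]\le o(1)+Cd/N-\sum_Eq(E)\log q(E).$$
The last sum tends to zero as $N\to\infty$, uniformly in $t$. Finally,
$$t^2\mathbb E_qK^{3/2}\le U(q)\sup_A\sqrt K+Ct^2\,\mathbb E_q[K\mathbf 1_{A^c}].$$
Let $t\to\infty$ and then $N\to\infty$. ∎

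### A.3 Proof of Theorem 2.4

**Step 1: differentiability.** Let $\|f\|_2=1$. The standard Gaussian $\Gamma(f)$ is independent of $\xi-\Gamma(f)\zeta_f$. A convex function on a line has only countably many kinks. So $\Psi$ is almost surely differentiable at $\xi$ in the direction $\zeta_f$.

For a continuous convex function, the directions of differentiability at a point form a closed subspace, on which the derivative is linear and bounded. By separability, $\Psi$ is therefore almost surely differentiable at $\xi$ along all of $\mathcal E_0=\overline{\{\zeta_f:f\in L^2_0\}}$.

For an orthonormal basis $(f_j)$ of $L_0^2$, the series $\sum_j\Gamma(f_j)\zeta_{f_j}$ converges to $\xi$ in expected norm, because $\sum_k\rho_k<\infty$. Thus $\xi\in\mathcal E_0$ almost surely. This defines $D$, and the Riesz representation theorem defines $M$. Together with Lemma A.5, part 1 follows.

**Step 2: first moments.** By Skorokhod's theorem, we may couple the samples of different sizes with $\Gamma$ so that $\xi_n\to\xi$ almost surely. Put
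$$t=\sqrt n,\qquad U_n=n\,\mathbb E_{q_n}K,\qquad m_n(\zeta)=\sqrt n\,\mathbb E_{q_n}\zeta.$$
Lemma A.5 gives $F_n^*-\lambda_F\log n\to-\Psi(\xi)$. Lemma A.2 gives $U_n\le C(1+\|\xi_n\|^2)$.

Using $q_n$ as a competitor, we have for all $s\in\mathbb R$ and $\zeta\in\mathcal E_0$
$$\Psi_t(\xi_n+s\zeta)\ge\Psi_t(\xi_n)+s\,m_n(\zeta)-\varepsilon_n.$$
Let $n\to\infty$, and then $s\to0$ from both sides. It follows that $m_n(\zeta)$ converges to the derivative of $\Psi$ at $\xi$ along $\zeta$. The functionals $m_n$ have norm at most $\sqrt{U_n}$, so also $m_n(\xi_n)\to D$.

Define
$$M_n=\sqrt n\,\mathbb E_{q_n}[h(\cdot,w)+K(w)]=\sum_km_n(e_k)\,\bar c_k.$$
Since $|m_n(e_k)|\le\rho_k\sqrt{U_n}$, the sequence $(M_n)$ is relatively compact in $L_0^2$. Moreover $\langle M_n,f\rangle=m_n(\zeta_f)\to\langle M,f\rangle$ for all $f$. Hence $M_n\to M$ in $L^2_0$.

**Step 3: the second moment.** For $a>0$,
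$$J_{at}(q_n;\xi_n)-J_t(q_n;\xi_n)=(a^2-1)U_n-(a-1)m_n(\xi_n)-2\lambda_F\log a.$$
Both $\Psi_{at}(\xi_n)$ and $\Psi_t(\xi_n)$ tend to $\Psi(\xi)$, so the left side has nonnegative lower limit. Every limit point $U$ of $(U_n)$ therefore satisfies
$$(a^2-1)U-(a-1)D-2\lambda_F\log a\ge0\qquad\text{for all }a>0.$$
Equality holds at $a=1$, so the derivative vanishes there. This proves
$$U_n\to\lambda_F+D/2.\tag{9}$$

**Step 4: the errors.** Let $b_n(x)$ and $v_n(x)$ be the mean and variance of $h(x,\cdot)$ under $q_n$. Apply Taylor's formula to $s\mapsto\log\mathbb E_{q_n}e^{sh}$ on $[0,1]$. The tilted measures have density at most $e^{2B}$ with respect to $q_n$. So (6) gives
$$\Big|\log\frac{\hat p_n}{p_0}-b_n-\frac{v_n}2\Big|\le CB^3e^{2B}\,\mathbb E_{q_n}K^{3/2}.$$
By Lemma A.6,
$$nG_n=U_n-\tfrac12n\!\int v_n\,dp_0+o(1),\qquad nT_n=U_n-m_n(\xi_n)-\tfrac12V_n+o_P(1).$$

Since $\sqrt n\,b_n=M_n-U_n/\sqrt n$, the second bound in (6) and Lemma A.6 give
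$$n\int v_n\,dp_0=2U_n-\|M\|_2^2+o(1).$$
Expanding $v_n$ with Lemma A.1 gives
$$\Big|V_n-n\!\int v_n\,dp_0\Big|\le U_n\sum_{k,l}\rho_k\rho_l\Big|\frac1n\sum_ic_k(X_i)c_l(X_i)-\mathbb E[c_kc_l]\Big|=o_P(1).$$
Combining these estimates with (9), we obtain in probability
$$nG_n\to\tfrac12\|M\|_2^2,\qquad V_n\to2\lambda_F+D-\|M\|_2^2,\qquad nT_n\to\tfrac12\|M\|_2^2-D.$$

Each of the four quantities in the theorem is bounded in absolute value by
$$C\,(1+\|\xi_n\|^2)\cdot\frac1n\sum_iB(X_i)^3e^{2B(X_i)}.$$
This is bounded in $L^2$, so the expectations converge. ∎

## B Proof of Results in Section 3

*Proof of Theorem 3.1.* At each $w^j$, the derivatives of $K$ of order below two vanish and $\partial_i^2K>0$ for all $i$. Hence $\lambda_F=d/2$. Laplace's method gives $\lambda=d/2$.

Let $\zeta\in\mathcal E$ be analytic, and put $g_j=\nabla\zeta(w^j)$. We claim that
$$\Psi(\zeta)=\max_j\big\{\tfrac12g_j^\top\mathcal I_j^{-1}g_j+\beta_j\big\}.\tag{10}$$
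For the lower bound, take the Gaussian with mean $w^j+\mathcal I_j^{-1}g_j/t$ and variances $1/(t^2(\mathcal I_j)_{ii})$, conditioned on $\Theta$. It suffices to prove the upper bound for the larger family $\mathcal Q_{\rm MF}$.

Choose small cubes $R_j$ around the $w^j$, so that any two have disjoint projections in at least two coordinates. Let $q$ be $o(1)$-optimal. By Lemma A.2, its mass $\delta$ outside the cubes is $O(t^{-2})$.

We apply the exchange argument of [18]. For $j\ne k$, exchange the sides of $R_j$ and $R_k$ in one coordinate where they are disjoint. Both new boxes avoid every cube. Since $q$ is a product measure, the product of the two masses is unchanged. Thus $q(R_j)q(R_k)\le\delta^2$, and one cube $R_j$ has mass $1-o(1)$. By (8), $q(\cdot\mid R_j)$ is still $o(1)$-optimal.

Fix $\varepsilon>0$ and write $v=t(w-w^j)$. If the cubes are small enough and $t$ is large, then on $R_j$
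$$t^2K-t\zeta\ge\tfrac{1-\varepsilon}2\,v^\top\mathcal I_jv-g_j^\top v,\qquad\log\varphi\le\log\varphi(w^j)+\varepsilon.$$
If $v$ has independent coordinates, mean $\mu$ and variances $\sigma_i^2$, then
$$\mathbb E\,v^\top\mathcal I_jv=\mu^\top\mathcal I_j\mu+\sum_i(\mathcal I_j)_{ii}\sigma_i^2,$$
and its entropy is at most $\frac12\sum_i\log(2\pi e\sigma_i^2)$. Optimizing over $\mu$ and $\sigma$, and letting $\varepsilon\to0$, proves (10).

Let $Z$ be the projection of $\Gamma$ onto the finite-dimensional span of all the scores. Then $\Psi(\xi)=\Phi(Z)$, where
$$\Phi(z)=\max_j\big\{\tfrac12\|\Pi_jz\|_2^2+\beta_j\big\}.$$
At a point of differentiability, the gradient of $\Phi$ is that of any maximizing branch. Hence $M=\Pi_{j^*}Z$ and $\|M\|_2^2=D=\chi_{j^*}$.

Finally, let $Z'$ be an independent copy of $Z$. Keeping the branch $j^*$ selected by $Z$ gives
$$\mathbb E\Phi(\sqrt{1+\tau}\,Z)=\mathbb E\Phi(Z+\sqrt\tau Z')\ge\mathbb E\Phi(Z)+\tau d/2.$$
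The gradient of $\Phi$ grows at most linearly, so we may differentiate at $\tau=0$. This gives $\mathbb E\chi_{j^*}=\mathbb ED\ge d$. ∎

## C Proof of Results in Section 4

Write $W=W_L\cdots W_1$. We first solve the variational problem without the box constraint.

**Lemma C.1.** *Let $Y\in\mathbb R^{H\times H}$. Over laws $q$ with independent layers and finite second moments,*
$$\sup_q\Big\{\langle Y,\mathbb E_qW\rangle-\tfrac12\mathbb E_q\|W\|_F^2+\mathrm{Ent}(q)\Big\}=c_{H,L}+\sum_{i=1}^H\psi(s_i(Y)),$$
*where $c_{H,L}$ does not depend on $Y$. The supremum is attained by a diagonal Gaussian.*

*Proof.* We may assume that $q$ has a density. Let $g_0=g_L=I$, and let $g_1,\dots,g_{L-1}$ be invertible matrices. The substitution $W_l\mapsto g_lW_lg_{l-1}^{-1}$ preserves $W$ and the independence of the layers. It also preserves the entropy, because all widths are equal.

Choose $g_l=(\mathbb E_q[W_l\cdots W_1W_1^\top\cdots W_l^\top])^{-1/2}$. After this substitution, $\mathbb E_qW_lW_l^\top=I$ for all $l<L$.

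Put $\mu_l=\mathbb E_qW_l$ and $P=\mu_{L-1}\cdots\mu_1$. For $l<L$, the covariance matrices of the $H$ columns of $W_l$ sum to $I-\mu_l\mu_l^\top$. Subadditivity, the Gaussian entropy bound and concavity of $\log\det$ give
$$\mathrm{Ent}(W_l)\le\frac H2\log\det\Big(\frac{2\pi e}H\,(I-\mu_l\mu_l^\top)\Big).$$
By Gibbs' inequality, the remaining terms satisfy
$$\langle YP^\top,\mu_L\rangle-\tfrac12\mathbb E_q\|W_L\|_F^2+\mathrm{Ent}(W_L)\le\tfrac12\|YP^\top\|_F^2+\tfrac{H^2}2\log2\pi.$$

Horn's inequality for the singular values of a product [12, Section 3.3] gives
$$\|YP^\top\|_F^2\le\sum_is_i(Y)^2\prod_{l<L}s_i(\mu_l)^2.$$
The upper bound now splits over $i$. The function $x\mapsto\log(1-e^x)$ is concave. So for a given value of $\prod_{l<L}s_i(\mu_l)^2$, it is best to take all factors equal. This leaves the maximization in (4) and proves the upper bound.

For equality, write $Y=O_1\operatorname{diag}(s_i)O_2^\top$ with $O_1,O_2$ orthogonal, and let $p_i$ maximize (4) at $s_i$. Take
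$$\mu_1=\operatorname{diag}(\sqrt{p_i})\,O_2^\top,\qquad\mu_l=\operatorname{diag}(\sqrt{p_i})\ \ (1<l<L),\qquad\mu_L=O_1\operatorname{diag}\big(s_ip_i^{(L-1)/2}\big).$$
Add independent Gaussian noise to every entry. Use variance $(1-p_i)/H$ in row $i$ of each layer $l<L$, and variance one in layer $L$. Every inequality above is then an equality. ∎

*Proof of Theorem 4.1.* Here $K=\frac12\|W-A_0\|_F^2$. The functions $\epsilon_ix_j$ are orthonormal, so $Z=(\Gamma(\epsilon_ix_j))_{ij}$ is a standard Gaussian matrix. The process $\xi$ equals $\zeta=\langle Z,W-A_0\rangle$ plus a quadratic form in $W-A_0$. That form contributes $O(U/t)$ to $J_t$. By Lemma A.2 it does not affect $\Psi$, and the same holds after any shift by $\zeta_f$.

With $Y=tA_0+Z$, we have
$$t^2K-t\zeta=\tfrac12\|tW-Y\|_F^2-\tfrac12\|Z\|_F^2.$$
Absorbing $t$ into the last layer adds $H^2\log t$ to the entropy. Write $s_i=s_i(Y)$. Lemma C.1 yields, for a constant $c'$ independent of $t$ and $Z$,
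$$\Psi_t(\zeta)\le c'+(2\lambda_F-H^2)\log t+\tfrac12\|Z\|_F^2+\sum_i\big(\psi(s_i)-\tfrac12s_i^2\big).\tag{11}$$

We record two limits. First, let $\sigma_i=s_i(A_0)$. Singular value perturbation gives $s_i/t\to\sigma_i$ for $i\le r$. The other $s_i$ converge to the singular values of $Z_\perp$, the compression of $Z$ to the left and right null spaces of $A_0$.

Second, substitute $p=1-y/s^2$ in (4). Then $\psi(s)-s^2/2+H(L-1)\log s$ is the maximum over $0<y\le s^2$ of
$$-\tfrac12s^2\big(1-(1-y/s^2)^{L-1}\big)+\tfrac12H(L-1)\log y.$$
This expression is at most $-y/2+\frac12H(L-1)\log y$. As $s\to\infty$, it converges locally uniformly to $\frac{L-1}2(H\log y-y)$. Hence the maximizer satisfies $s^2(1-p)\to H$, and
$$\psi(s)-s^2/2=-H(L-1)\log s+c''+o(1).\tag{12}$$

We now show that (11) is an equality up to $o(1)$. Take the Gaussian optimizer of Lemma C.1 and divide its last layer by $t$. Apply the substitution from that lemma with $g_l=\operatorname{diag}(\gamma_i^l)$ for $l<L$, where
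$$\gamma_i=\sigma_i^{1/L}\ \ (i\le r),\qquad\gamma_i=t^{-1/L}\ \ (i>r).$$
The result is a diagonal Gaussian with the same objective. Since $1-p_i=O(t^{-2})$ for $i\le r$, all its standard deviations are $O(t^{-1/L})$. All its means are at most $\sigma_1^{1/L}+o(1)$ in absolute value.

The mass outside $\Theta$ is therefore at most $Ce^{-ct^{2/L}}$, and conditioning on $\Theta$ changes the objective by $o(1)$. The conditioned measure belongs to both families.

Since $\Psi_t(\zeta)$ is bounded, (11) and (12) force $2\lambda_F=H^2+rH(L-1)$. They also give
$$\Psi(\xi)=\text{const}+\tfrac12\big(\|Z\|_F^2-\|Z_\perp\|_F^2\big)+\sum_i\psi(s_i(Z_\perp)).$$
Almost surely, the $s_i(Z_\perp)$ are distinct, positive, and points of differentiability of $\psi$. Differentiating in $Z$ gives
$$\|M\|_2^2=\|Z\|_F^2-\|Z_\perp\|_F^2+\sum_i\psi'(s_i(Z_\perp))^2.$$
Taking expectations proves the formula for $\lambda_G$.

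Since $0\le\psi'(s)<s$ for almost every $s>0$, we have $\lambda_G\le H^2/2\le\lambda_F$. The first inequality is strict if $r<H$, and the second is strict if $r>0$. ∎

*Proof of Corollary 4.2.* The function $-\log(1-p)-\frac94p^2$ vanishes at $0$. Its only local minimum in $(0,1)$ is at $p=2/3$, where it equals $\log3-1>0$. It is therefore nonnegative on $[0,1)$.

For $L\ge3$ we have $p^{L-1}\le p^2$. So $p=0$ is the unique maximizer in (4) whenever $s<\frac32\sqrt{(L-1)H}$, and $\psi'$ vanishes in that range.

Put $\tau=(\frac32\sqrt{L-1}-2)\sqrt H$, which is at least $c\sqrt{LH}$ for $L\ge3$. By [7, Theorem II.13], $\mathbb P(s_1(Z_\perp)\ge2\sqrt H+\tau)\le e^{-\tau^2/2}$. Using $\psi'(s)\le s$ and Cauchy–Schwarz,
$$\mathbb E\sum_i\psi'(s_i(Z_\perp))^2\le\big(\mathbb E\|Z_\perp\|_F^4\big)^{1/2}e^{-\tau^2/4}\le\sqrt3\,H^2e^{-\tau^2/4}\le Ce^{-cLH}.$$
The claim follows from Theorem 4.1. ∎
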